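\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\PM}[1]{\mathcal{M}(#1)}
\newcommand{\Priors}{\PM{\Theta}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\dee}{\mathrm{d}}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title[Matching priors on compact spaces]{A short proof of the existence of matching priors on compact spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A prior is matching if the credible region it produces has frequentist coverage at least equal to its credibility. Using nonstandard analysis, Duanmu, Roy and Smith proved that matching priors exist on a compact parameter space whenever the rejection probabilities are continuous in the data and the prior. We prove their theorem in one paragraph, from compactness and Brouwer's fixed-point theorem. The argument needs only semicontinuity, so it applies directly to approximate credible balls, including those for the Bernoulli model. We also treat the more general version of the theorem in their supplementary material. A four-point example shows that this version is false as stated, and we prove it under a convexity condition that holds in their applications.
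\end{abstract}

\maketitle

\section{Introduction}

A credible region is calibrated given the data, and a confidence set is calibrated given the parameter. A prior under which one set estimator is calibrated in both senses is called a \emph{matching prior}. Most of the literature, from \citet{WP} onwards, concerns priors that match asymptotically; see the monograph of \citet{DM}. Exact matching has been studied mainly in models with a group structure \citep[e.g.,][]{SMG}.

This note belongs to a smaller line of work, on exact matching without symmetry. \citet{MN} showed by a fixed-point argument that matching priors exist on finite parameter spaces, provided that coverage depends continuously on the prior. \citet[Thm.~1]{DRS} extended existence to compact metric spaces.\footnote{All references to that paper are to arXiv:2011.03655 and its supplementary sections. We have not compared these with the journal's supplement.} They transfer the finite theorem to a hyperfinite parameter space and push the resulting internal prior down by means of its Loeb measure. They then prove that the push-down is infinitesimally close to the internal prior in Wasserstein distance, and deduce that it retains coverage. We know of no other proof of their theorem.

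The proof in Section~\ref{sec:main} needs none of these steps, and does not assume the finite theorem. Coverage at a single parameter value is a closed condition on the prior. Hence, if every prior fails to cover somewhere, then every prior fails somewhere in one fixed finite set. Now move all the mass of a prior to the points of that set at which it fails. A fixed point of this map fails at each of its own atoms, which is impossible because coverage is correct on average over the prior.

The ingredients are known. The averaging identity \eqref{eq:avg} and the idea of using a fixed point come from \citet{MN}. Combining a finite subcover, a partition of unity and Brouwer's theorem is the method of \citet{Browder}. With distances as weights, it is a standard proof of the infinite version, due to \citet{Fan}, of the Knaster--Kuratowski--Mazurkiewicz lemma; see \citet{DG}. Our contribution is to observe that the existence theorem has this structure. We write the argument out in full and do not invoke any of these results.

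The later sections are not needed for the main proof. Section~\ref{sec:weak} corrects and proves the generalization in \citet[Thm.~4]{DRS}, which allows discontinuities. Section~\ref{sec:balls} shortens the application to credible balls.

\section{Confidence sets and credible regions}

\subsection{Models and preliminaries}

We work in the setting of \citet{DRS}. The sample space $X$ and the parameter space $\Theta$ are nonempty metric spaces with their Borel $\sigma$-algebras. Each distribution $P_\theta$ in the model has density $q(\theta,\cdot)$ with respect to a $\sigma$-finite measure $\nu$, where $q$ is product measurable. Write $\Priors$ for the set of Borel probability measures on $\Theta$. A prior $\pi\in\Priors$ has marginal density and posterior
\[
m_\pi(x)=\int_\Theta q(\theta,x)\,\pi(\dee\theta),
\qquad
P^x_\pi(\dee\theta)=\frac{q(\theta,x)\,\pi(\dee\theta)}{m_\pi(x)}.
\]
Where $m_\pi(x)=0$, any measurable version of the posterior may be used.

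Throughout, $\Theta$ is compact and $\Priors$ carries the Wasserstein metric $W_1$. Then $W_1$ metrizes weak convergence, $\Priors$ is compact, and the finitely supported priors are dense \citep[Ch.~6]{Villani}. For a finite set $S\subseteq\Theta$, the priors supported in $S$ form a simplex $\PM{S}$, on which $W_1$ induces the Euclidean topology. Beyond these facts and basic integration theory, we use only \emph{Brouwer's theorem}: a continuous map from a nonempty compact convex subset of $\Reals^n$ to itself has a fixed point.

\subsection{Families of credible regions and matching priors}

Fix $\alpha\in(0,1)$. Suppose that each prior $\pi$ is assigned a randomized set estimator $\tau_\pi(x,u)\subseteq\Theta$, where $u$ is uniform on $[0,1]$ and the event $\theta\in\tau_\pi(x,u)$ is product measurable in $(\theta,x,u)$. The \emph{rejection probability} $\varphi(\theta,x;\pi)$ is the probability, over $u$, that $\theta\notin\tau_\pi(x,u)$. Every $[0,1]$-valued $\varphi$ that is product measurable in $(\theta,x)$ arises in this way, from $\tau_\pi(x,u)=\{\theta: u>\varphi(\theta,x;\pi)\}$.

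\begin{definition}
The collection $\tau=(\tau_\pi)_{\pi\in\Priors}$ is a \emph{family of $1-\alpha$ credible regions} if, for every $\pi$,
\begin{equation}\label{eq:cred}
\int_\Theta\varphi(\theta,x;\pi)\,P^x_\pi(\dee\theta)=\alpha
\end{equation}
for almost all $x$ under the marginal distribution $m_\pi\,\dee\nu$. Put
\[
z_\theta(\pi)=\int_X\varphi(\theta,x;\pi)\,P_\theta(\dee x)-\alpha,
\qquad
C_\theta=\{\pi\in\Priors: z_\theta(\pi)\le 0\}.
\]
A \emph{matching prior} for $\tau$ is an element of $\bigcap_{\theta\in\Theta}C_\theta$, that is, a prior $\pi$ for which $\tau_\pi$ is a $1-\alpha$ confidence set.
\end{definition}

Multiply \eqref{eq:cred} by $m_\pi(x)$ and integrate with respect to $\nu$. Tonelli's theorem gives
\begin{equation}\label{eq:avg}
\int_\Theta z_\theta(\pi)\,\pi(\dee\theta)=0
\qquad\text{for every }\pi\in\Priors.
\end{equation}

\section{Main result: Existence on compact spaces}\label{sec:main}

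The following assumption, and the theorem under that assumption, are Assumption~1 and Theorem~1 of \citet{DRS}.

\begin{assumption}\label{ass:cont}
For each $\theta\in\Theta$, the map $(x,\pi)\mapsto\varphi(\theta,x;\pi)$ is continuous on $X\times\Priors$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $\Theta$ be compact and let $\tau$ be a family of $1-\alpha$ credible regions. If Assumption~\ref{ass:cont} holds, or more generally if every $C_\theta$ is closed, then $\tau$ has a matching prior.
\end{theorem}

\begin{proof}
Under Assumption~\ref{ass:cont}, each $z_\theta$ is continuous by bounded convergence, so $C_\theta$ is closed. Each $C_\theta$ is also nonempty, since it contains the point mass $\delta_\theta$ by \eqref{eq:avg}. Suppose that there is no matching prior. As $\Priors$ is compact, $\bigcap_{s\in S}C_s=\emptyset$ for some finite $S\subseteq\Theta$. Let $w_s(\pi)$ be the distance from $\pi$ to $C_s$. The functions $w_s$, $s\in S$, are continuous and have no common zero, so
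\[
\pi\longmapsto\frac{\sum_{s\in S}w_s(\pi)\,\delta_s}{\sum_{s\in S}w_s(\pi)}
\]
maps the simplex $\PM{S}$ continuously to itself. By Brouwer's theorem it has a fixed point $\pi$. At every atom $s$ of $\pi$ we have $w_s(\pi)>0$, and hence $z_s(\pi)>0$. Thus $\sum_{s\in S}z_s(\pi)\,\pi\{s\}>0$, contradicting \eqref{eq:avg}.
\end{proof}

By Fatou's lemma, $C_\theta$ is closed as soon as $\pi\mapsto\varphi(\theta,x;\pi)$ is lower semicontinuous for every $x$. In particular, continuity in the data plays no role.

\section{Weakening the continuity assumption}\label{sec:weak}

\subsection{Continuity on an invariant set of priors}

For finite $S\subseteq\Theta$, \citet{MN} use the map $Q_S\colon\PM{S}\to\PM{S}$ given by
\[
Q_S(\pi)=\frac{\pi+\sum_{s\in S}z_s^+(\pi)\,\delta_s}{1+\sum_{s\in S}z_s^+(\pi)},
\qquad z_s^+=\max(0,z_s).
\]
Assumption~3 of \citet{DRS} asks for continuity only on a set of priors that these maps preserve. It reads as follows, with $\cl$ denoting closure.

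\begin{assumption}\label{ass:weak}
There are sets of priors $\emptyset\ne M\subseteq U\subseteq\cl U\subseteq M_o$, with $U$ and $M_o$ open, and a collection $\mathcal F$ of finite subsets of $\Theta$, such that
\begin{enumerate}
\item every finite subset of $\Theta$ lies in a member of $\mathcal F$;
\item for each $\theta$, the map $(x,\pi)\mapsto\varphi(\theta,x;\pi)$ is continuous on $X\times M_o$; and
\item $Q_S(M_o\cap\PM{S})\subseteq M$ for every $S\in\mathcal F$.
\end{enumerate}
\end{assumption}

Their Theorem~4 asserts that $M_o$ then contains a matching prior. Example~\ref{ex:counter} below shows that a further hypothesis is needed. We add one of convexity.

\begin{theorem}\label{thm:weak}
Let $\Theta$ be compact and let $\tau$ be a family of $1-\alpha$ credible regions satisfying Assumption~\ref{ass:weak}. If the closed convex hull $K$ of $M$ lies in $M_o$, then $K$ contains a matching prior for $\tau$.
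\end{theorem}

The added hypothesis is automatic if $M$ or $\cl U$ is convex. This covers both uses of their Theorem~4 in \citet{DRS}: the case $M=\Priors$, and the Bernoulli model with $M=\{\pi:\pi([0,a]\cup[1-a,1])\le 1-b\}$.

\begin{proof}
The nonempty open set $M_o$ contains a finitely supported prior, which lies in $\PM{S_0}$ for some $S_0\in\mathcal F$. Its image under $Q_{S_0}$ lies in $K\cap\PM{S_0}$.

Each $z_\theta$ is continuous on the compact set $K$, by bounded convergence. So if $K$ contains no matching prior, there is an $S\in\mathcal F$ with $S\supseteq S_0$ and $K\cap\bigcap_{s\in S}C_s=\emptyset$. The map $Q_S$ sends the nonempty compact convex set $K\cap\PM{S}$ continuously to itself, and therefore has a fixed point $\pi$ there. The fixed-point equation says that $z_s^+(\pi)=\lambda\,\pi\{s\}$ for $s\in S$, where $\lambda=\sum_{t\in S}z_t^+(\pi)$. By the choice of $S$, we have $\lambda>0$. Thus $z_s(\pi)>0$ at every atom $s$ of $\pi$, contradicting \eqref{eq:avg}.
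\end{proof}

\subsection{Failure without convexity}

\begin{example}[A four-point model]\label{ex:counter}
Let $\Theta=\{1,i,-1,-i\}\subseteq\mathbb C$ and $\alpha=1/2$. Let $X$ be a single point, so that the posterior is the prior. Write $\bar\pi\in\mathbb C$ for the mean of $\pi$. Put $v=\bar\pi/|\bar\pi|$ if $\bar\pi\neq0$ and $v=1$ otherwise, and define
\[
\varphi(\theta,x;\pi)=\tfrac12+\tfrac12\Imag(\theta/v),
\qquad\text{so that}\qquad
z_\theta(\pi)=\tfrac12\Imag(\theta/v).
\]
Since $\Imag(\bar\pi/v)=0$, equation \eqref{eq:cred} holds for every prior. The four numbers $\Imag(\theta/v)$ are $\pm a,\pm b$, for some $a,b\ge0$ with $a^2+b^2=1$. At least one is positive, so \emph{no prior is matching}.

On the other hand, for every $\pi$, the mean of $\rho=Q_\Theta(\pi)$ satisfies
\[
|\bar\rho|\ \ge\ \Imag(\bar\rho/v)
=\frac{(a^2+b^2)/2}{1+(a+b)/2}
=\frac1{2+a+b}\ \ge\ \frac14 .
\]
Moreover, $\varphi$ is continuous wherever $\bar\pi\ne0$. Hence Assumption~\ref{ass:weak} holds with $\mathcal F=\{\Theta\}$ and
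\[
M=\{\pi:|\bar\pi|\ge 1/4\},\qquad
U=\{\pi:|\bar\pi|>1/8\},\qquad
M_o=\{\pi:\bar\pi\neq0\}.
\]
\end{example}

The gap in \citet{DRS} is in their Theorem~6, which applies the fixed-point argument to a compact invariant set that need not be convex. The set $M$ above is a counterexample to that statement too. Their Theorem~1 is unaffected.

\section{Application to approximate credible balls}\label{sec:balls}

\citet{DRS} modify credible balls in three steps to achieve continuity: they soften the boundary, average over levels, and correct the credibility. Because Theorem~\ref{thm:main} needs only semicontinuity, the first step is enough.

Let $\Theta\subseteq\Reals^d$ be compact and fix $\varepsilon\in(0,\alpha)$. For $\mu\in\Priors$, let $B_\mu(r)\subseteq\Reals^d$ be the closed ball of radius $r$ about the mean $\bar\mu$, taken to be empty if $r<0$. The ordinary credible ball has radius
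\[
L_\alpha(\mu)=\min\{r\ge0:\mu(B_\mu(r))\ge1-\alpha\}.
\]
The random ball $B_\mu(r-\varepsilon u)$ contains $\theta$ with probability
\[
f_{\mu,r}(\theta)=\min\bigl(1,\max\bigl(0,(r-\|\theta-\bar\mu\|)/\varepsilon\bigr)\bigr),
\]
and its credibility is
\begin{equation}\label{eq:H}
H(\mu,r)=\int_\Theta f_{\mu,r}\,\dee\mu=\int_0^1\mu\bigl(B_\mu(r-\varepsilon u)\bigr)\,\dee u .
\end{equation}
The function $H$ is continuous, because $f_{\mu,r}(\theta)$ is Lipschitz in $(\theta,\bar\mu,r)$. It is nondecreasing in $r$, vanishes at $r=0$, and equals $1$ for large $r$. Let $r(\mu)$ be the \emph{largest} solution of $H(\mu,r)=1-\alpha$. For every $t$, the set
\[
\{\mu:r(\mu)\ge t\}=\{\mu:H(\mu,t)\le1-\alpha\}
\]
is closed, so $r(\cdot)$ is upper semicontinuous and, in particular, measurable. Therefore
\begin{equation}\label{eq:balls}
\tau_\pi(x,u)=\Theta\cap B_\mu\bigl(r(\mu)-\varepsilon u\bigr),\qquad \mu=P^x_\pi,
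\end{equation}
defines a family of $1-\alpha$ credible regions. These are the relaxed balls of \citet[Def.~6]{DRS}, except that they take the smallest solution. The \emph{support} of $\tau_\pi$ at $x$ is the closure of $\{\theta\in\Theta:f_{\mu,r(\mu)}(\theta)>0\}$.

\begin{theorem}\label{thm:balls}
The family \eqref{eq:balls} has a matching prior in each of the following cases:
\begin{enumerate}
\item[(a)] $q(\cdot,x)$ is continuous and positive for every $x$;
\item[(b)] $\Theta=[0,1]$, $X=\{0,1\}$, $q(\theta,x)=\theta^x(1-\theta)^{1-x}$, and $\varepsilon<1-\alpha$.
\end{enumerate}
Moreover, for all $\pi$ and $x$, with $\mu=P^x_\pi$, the support of $\tau_\pi$ at $x$ contains $\Theta\cap B_\mu(L_\alpha(\mu))$ and lies in the interior of $B_\mu(L_{\alpha-\varepsilon}(\mu)+\varepsilon)$.
\end{theorem}

\begin{proof}
The second integral in \eqref{eq:H} is less than $1-\alpha$ at $r=L_\alpha(\mu)$, and is at least $1-\alpha+\varepsilon$ at $r=L_{\alpha-\varepsilon}(\mu)+\varepsilon$. So $r(\mu)$ lies strictly between these radii, which proves the claim about supports.

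In both cases $q(\cdot,x)$ is continuous, so $\pi\mapsto P^x_\pi$ is weakly continuous on the open set $\{\pi:m_\pi(x)>0\}$. Since $\mu\mapsto f_{\mu,r(\mu)}(\theta)$ is upper semicontinuous, $\varphi(\theta,x;\cdot)$ is lower semicontinuous on that set. In case (a) the set is all of $\Priors$, and Theorem~\ref{thm:main} applies by Fatou's lemma.

In case (b), $m_\pi(x)$ vanishes only at $(\pi,x)=(\delta_0,1)$ and $(\delta_1,0)$. Replace the region by $\Theta$ at these two pairs. The family remains credible, since only marginal null sets are affected. As $\varphi$ now vanishes at these pairs, it is lower semicontinuous in $\pi$ everywhere, and Theorem~\ref{thm:main} gives a matching prior $\pi_0$ for the modified family. Because $r(\delta_0)=(1-\alpha)\varepsilon$, the prior $\delta_0$ rejects $\theta=\varepsilon$ whenever $x=0$. This event has $P_\varepsilon$-probability $1-\varepsilon>\alpha$. Thus $\pi_0\neq\delta_0$ and, by symmetry, $\pi_0\ne\delta_1$. So $\tau_{\pi_0}$ was not modified, and $\pi_0$ is matching for \eqref{eq:balls}.
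\end{proof}

Cases (a) and (b) are the counterparts of Theorems~2 and~3 of \citet{DRS}, with the outer ball taken in $\Reals^d$ as in their Theorem~10. Case (a) needs no Lipschitz condition. Case (b) needs neither Assumption~\ref{ass:weak} nor their restriction $\alpha<0.2$.

\section{Discussion}

The one substantial tool left in the proof of Theorem~\ref{thm:main} is Brouwer's theorem. A tool of this strength is unavoidable, because Theorem~\ref{thm:main} in turn implies Brouwer's theorem for simplices. The argument adapts that of \citet{Uzawa} for market equilibria. Let $\Theta$ be finite, $X$ a single point, and $\alpha=1/2$. Given a continuous $g\colon\Priors\to\Priors$, put
\[
h_\theta=g(\pi)\{\theta\}-\pi\{\theta\},\qquad
c=\sum_{\theta}h_\theta\,\pi\{\theta\},\qquad
\varphi(\theta,x;\pi)=\tfrac12+\tfrac14(h_\theta-c).
\]
This defines a family of credible regions satisfying Assumption~\ref{ass:cont}. At a matching prior $\pi$ we have $h_\theta\le c$ for all $\theta$, with equality at the atoms of $\pi$. Since $\sum_\theta h_\theta=0$, it follows that $c\ge0$. Away from the atoms, $h_\theta\ge0$ by definition. So the $h_\theta$ are nonnegative and sum to zero, which means that $g(\pi)=\pi$.

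Like the original proof, ours does not say how to find a matching prior. The problem posed by \citet{DRS}, of computing approximately matching priors efficiently and with guarantees, is not addressed here.

\end{document}
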